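\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm}

\title{Collusion-Free MAP- and MLE-Based Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ol}{\overline}
\newcommand{\seq}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\ra}{\rightarrow}
\newcommand{\ve}{\varepsilon}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\CFMAP}{\textnormal{CF-MAP}}
\newcommand{\CFMLE}{\textnormal{CF-MLE}}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a teacher has convinced a learner of a target concept, and that
further correctly labeled examples arrive afterwards. The collusion-freeness
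condition of Goldman and Mathias demands that the learner keep its hypothesis.
The MAP- and MLE-learners of Simon and Telle~\cite{ST2024} need not do so. We
ask how many examples are needed for teaching a binary concept class $C$ to an
optimally parameterized learner of this kind when the condition is imposed.
Let $d$ be the no-clash teaching dimension of $C$, which is the optimum over
all collusion-free teaching protocols. We obtain three results. First, if the
learner assumes sampling without replacement, then the answer is exactly $d$.
Second, if it assumes sampling with replacement and an example may occur up to
$r$ times, then the worst-case answer is exactly $r(d-1)+1$. Among classes of
size at most $n$, it is $\Theta(\min\{r(d-1)+1,\log n\})$. With unlimited
repetitions, one example therefore suffices for $d=1$, while $\Omega(\log|C|)$
examples can be necessary for $d=2$. Third, with unlimited repetitions, there
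are classes that can be taught to a MAP-learner by two examples although every
MLE-learner needs $\Omega(\log|C|)$. For comparison, in the absence of the
condition, replacement is never a disadvantage for unordered samples, and
priors save at most one example.
\end{abstract}

\section{Introduction} \label{sec:intro}

In \emph{machine teaching}, a teacher $T$ selects, for each concept $c$ in a
class $C$, a small collection $T(c)$ of labeled examples from which a learner
$L$ recovers $c$. Some rule is needed that keeps the two from using the
examples as mere code words. The most common one is due to Goldman and
Mathias~\cite{GM1996}: the pair $(T,L)$ is \emph{collusion-free} if $L$ returns
$c$ on every collection of examples that contains $T(c)$ and is consistent
with $c$.

This rule is respected in classical teaching~\cite{GK1995}, recursive
teaching~\cite{ZLHZ2011} and preference-based teaching~\cite{GRSZ2017}.
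Kirkpatrick, Simon and Zilles~\cite{KSZ2019} showed that the best
collusion-free pair needs exactly $\NCTD(C)$ examples, where $\NCTD$ is the
no-clash teaching dimension. Their optimal learner searches its input for an
entry of the teacher's table. A learner with a fixed preference order on $C$
can be much weaker: Simon~\cite{S2023} found classes with $\NCTD(C)=1$ whose
recursive teaching dimension $\RTD(C)$ is $(1-o(1))\log|C|$.

A probabilistic model was proposed by Ferri, Hern\'andez-Orallo and
Telle~\cite{FHT2022} and extended by Simon and Telle~\cite{ST2024}. Here the
learner has priors $P(c)$ and likelihoods $P(z|c)$. It regards its input as a
random sample, ordered or unordered, drawn with or without replacement, and it
returns the concept of maximum a-posteriori probability (MAP) or of maximum
likelihood (MLE). Both papers point out that such a learner may violate the
rule of Goldman and Mathias, and both dispense with the rule. In~\cite{ST2024},
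the resulting teaching dimensions are characterized by matchings in bipartite
graphs. Two consequences are that, for unordered samples, replacement never
increases the dimension, and that the MLE-dimension exceeds the MAP-dimension
by at most~$1$.

In this paper we ask what happens if the rule is kept. \emph{Can optimal
collusion-free teaching always be realized with a learner who applies Bayes'
rule? If not, how many additional examples are needed?} As far as we know,
these questions have not been considered before. We answer them for finite
binary classes, with labeled examples as observations:
\begin{enumerate}
\item
For sampling without replacement, ordered or not, the collusion-free MAP- and
MLE-teaching dimensions both equal $\NCTD(C)$. Thus no-clash teaching has an
exact Bayesian characterization. This is the easy part, and it is found in
Section~\ref{subsec:without}.
\item
For sampling with replacement, the answer depends on the number
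$r\in\NN\cup\{\infty\}$ of times that an example may occur in the input. This
is our main result. The upper bounds are proven in Section~\ref{subsec:upper}
and the lower bounds in Section~\ref{sec:repetitions}.
\begin{enumerate}
\item
If $\NCTD(C)=d$, then $r(d-1)+1$ examples suffice. For every $d$ and every
finite $r$, there is a class for which this number is necessary.
\item
Among the classes with $\NCTD(C)\le d$ and $|C|\le n$, the worst case is
$\Theta(\min\{r(d-1)+1,\log n\})$, with absolute constants.
\item
For $r=\infty$, in particular, classes with $\NCTD(C)=1$ need a single example,
whereas some classes with $\NCTD(C)=2$ need $\Omega(\log|C|)$ examples.
\end{enumerate}
\item
For $r=\infty$, there are classes whose collusion-free MAP-teaching dimension
is $2$ and whose collusion-free MLE-teaching dimension is at least
$(\frac13-o(1))\log|C|$. The latter dimension never exceeds $1+\log|C|$. The
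separation is proven in Section~\ref{sec:priors}.
\end{enumerate}
Hence both consequences of~\cite{ST2024} mentioned above fail under
collusion-freeness, and they fail by the largest possible order of magnitude.

The earlier result closest to item~1 is that the unrestricted MLE-teaching
dimension is at most $\NCTD(C)$~\cite{FHT2022,ST2024}. The one closest to
item~2 is the separation in~\cite{S2023}. A preference order is a special
MAP-learner, so item~2(c) extends this logarithmic separation (with a smaller
constant) to a much larger family of learners. The classes from~\cite{S2023}
cannot serve this purpose, because an MLE-learner is taught each of them,
without collusion, by one example. The recent quadratic lower bounds on $\NCTD$
in terms of the VC-dimension~\cite{BCIM2026,HS2026} apply to all collusion-free
learners alike and do not single out the Bayesian ones. We record their
consequence for our parameters in Remark~\ref{rem:vc}.

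\section{Definitions and Notations} \label{sec:definitions}

Sections~\ref{subsec:classes} and~\ref{subsec:learners} recall known notions.
The new parameters are defined in Section~\ref{subsec:cf}. We write
$\NN=\{1,2,\ldots\}$, $[n]=\{1,\ldots,n\}$ and $\log=\log_2$, and we agree that
$\infty\cdot0=0$.

\paragraph{Multisets and Mappings.}
If $J$ is a finite multiset or sequence, then $J(z)$ is the number of
occurrences of $z$ in $J$, and $|J|=\sum_zJ(z)$. We say that $J$
\emph{contains} $I$ if $J(z)\ge I(z)$ for all $z$. For sequences, this notion
ignores the order of the entries. For $r\in\NN\cup\{\infty\}$, an
\emph{$r$-sample} is a finite multiset $J$ with $J(z)\le r$ for all $z$. The
\emph{order} of a mapping $T$ on $C$ is $\max_{c\in C}|T(c)|$.

\subsection{Concept Classes} \label{subsec:classes}

A \emph{concept class} $C$ is a set of at least two functions from a finite
domain $X$ of \emph{instances} to $\{0,1\}$. The elements of $Z=X\times\{0,1\}$
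are called \emph{examples}. We set $Z_c=\{(x,c(x)):x\in X\}$. A concept $c$ is
\emph{consistent} with $J$, written $c\models J$, if all examples in $J$ belong
to $Z_c$.

\begin{definition}[No-Clash Teaching Dimension~\cite{KSZ2019}]
A mapping $M$ with $M(c)\seq Z_c$ for all $c\in C$ is \emph{clash-free} if no
two distinct concepts $c,c'$ satisfy both $c\models M(c')$ and
$c'\models M(c)$. The least order of a clash-free mapping is $\NCTD(C)$.
\end{definition}

Note that $\NCTD(C)\ge1$. Enlarging the sets $M(c)$ creates no clash, so they
may all be assumed to have size exactly $\NCTD(C)$.

\begin{definition}[Recursive Teaching Dimension~\cite{ZLHZ2011,DFSZ2014}]
$\RTD(C)$ is the least $k$ such that every non-empty $C'\seq C$ has a member
which is the only concept in $C'$ consistent with some set of at most $k$
examples.
\end{definition}

\noindent
It is known that $\RTD(C)\le\log|C|$~\cite{DFSZ2014}.

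\subsection{MAP- and MLE-Learners} \label{subsec:learners}

Following~\cite{ST2024}, a \emph{sampling mode} is a pair
$(\alpha,\beta)\in\{O,\ol O\}\times\{R,\ol R\}$, where $O$ stands for
``ordered'' and $R$ for ``with replacement''. The \emph{inputs} of the modes
$(O,R)$, $(\ol O,R)$, $(O,\ol R)$ and $(\ol O,\ol R)$ are, respectively, the
sequences, multisets, repetition-free sequences and sets over $Z$.

\begin{definition}[MAP- and MLE-Learner~\cite{ST2024}]
A \emph{MAP-learner} $L$ consists of a strictly positive distribution $P(c)$ on
$C$ and, for each $c\in C$, a distribution $P(z|c)$ on $Z$ that vanishes
outside $Z_c$. The likelihood of an ordered input $J=(z_1,\ldots,z_\ell)$ is
\[
P^{O,R}(J|c)=\prod_{i=1}^{\ell}P(z_i|c)\quad\mbox{resp.}\quad
P^{O,\ol R}(J|c)=\prod_{i=1}^{\ell}\frac{P(z_i|c)}{1-\sum_{j<i}P(z_j|c)}
\enspace .
\]
The likelihood of an unordered input is the sum of the likelihoods of its
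distinct orderings. In mode $(\alpha,\beta)$, the output $L(J)$ is the unique
maximizer of $P(c)\cdot P^{\alpha,\beta}(J|c)$. The output is a question mark
if the maximizer is not unique, or if $\beta=\ol R$ and $|J|$ exceeds the
support size of some $P(\cdot|c)$. If the priors are uniform, then $L$ is
called an \emph{MLE-learner}.
\end{definition}

\subsection{Collusion-Free Teachers} \label{subsec:cf}

\begin{definition}[Collusion-Free Teacher] \label{def:cf}
Let $L$ be a MAP-learner in mode $(\alpha,\beta)$, and let $T$ assign to each
$c\in C$ an input $T(c)$ with $c\models T(c)$. We call $T$ a
\emph{collusion-free teacher} for $L$ if $L(J)=c$ for every $c\in C$ and every
input $J$ that contains $T(c)$ and is consistent with $c$. The least order of
such a teacher, over all MAP-learners (resp.~all MLE-learners), is denoted by
$\CFMAP^{\alpha,\beta}(C)$ (resp.~$\CFMLE^{\alpha,\beta}(C)$).
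\end{definition}

With replacement, the likelihoods of a sequence and of the corresponding
multiset differ by a factor that does not depend on $c$. We may therefore
identify the two modes with replacement. The next definition measures the
effect of repetitions.

\begin{definition}[$r$-Collusion-Free Teacher] \label{def:rcf}
Let $r\in\NN\cup\{\infty\}$. An \emph{$r$-collusion-free teacher} is defined as
in Definition~\ref{def:cf} for the mode $(\ol O,R)$, except that $T(c)$ and $J$
range over $r$-samples only. The resulting parameters are denoted by
$\CFMAP_r(C)$ and $\CFMLE_r(C)$.
\end{definition}

\noindent
Thus $\CFMAP_\infty=\CFMAP^{\ol O,R}=\CFMAP^{O,R}$, and likewise for $\CFMLE$.

\begin{remark} \label{rem:positive}
If $L$ has an $r$-collusion-free teacher $T$, then $P(z|c)>0$ for all $c\in C$
and $z\in Z_c$.
\end{remark}

\begin{proof}
Some $r$-sample $J$ with $c\models J$ contains both $T(c)$ and $z$. Since $c$
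is the unique maximizer on input $J$, its likelihood is not $0$.
\end{proof}

\section{Basic Results on Collusion-Free Teachers} \label{sec:basic}

The argument of~\cite{KSZ2019} gives a common lower bound for all our
parameters.

\begin{remark} \label{rem:lower}
Each parameter from Definitions~\ref{def:cf} and~\ref{def:rcf} is at least
$\NCTD(C)$.
\end{remark}

\begin{proof}
Suppose that $c\models T(c')$ and $c'\models T(c)$. Let $J$ be an input whose
multiplicities are the pointwise maxima of those of $T(c)$ and $T(c')$. Then
$c=L(J)=c'$. Hence the sets underlying the $T(c)$ form a clash-free mapping.
\end{proof}

\subsection{Sampling without Replacement} \label{subsec:without}

Set $m=|X|$, $d=\NCTD(C)$ and $\ve=1/(2m^m)$. Fix a clash-free mapping $M$ with
$|M(c)|=d$ for all $c$. Let $c$ give weight $1$ to each example in $M(c)$ and
weight $\ve$ to each example in $Z_c\sm M(c)$. Let $L_M$ be the MLE-learner
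whose likelihoods are these weights divided by $d+(m-d)\ve$. Learners of this
form are already used in~\cite{ST2024}. What we need in addition is the
following consequence of clash-freeness, valid for all $c\ne c'$:
\begin{equation} \label{eq:miss}
\mbox{if $J$ contains $M(c)$ and $c,c'\models J$, then $J$ misses an element of
$M(c')$.}
\end{equation}

\begin{theorem} \label{th:without}
For $\alpha\in\{O,\ol O\}$, we have
$\CFMAP^{\alpha,\ol R}(C)=\CFMLE^{\alpha,\ol R}(C)=\NCTD(C)$.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:lower}, it suffices to show that $M$ (with arbitrarily
ordered sets if $\alpha=O$) is a collusion-free teacher for $L_M$. Let $J$ be a
repetition-free sequence of length $\ell\le m$ that contains $M(c)$ and is
consistent with $c$. The $i$-th factor of its likelihood is the weight of the
$i$-th entry divided by the total weight of the examples not drawn before.
These denominators are at most $m$, so that
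$P^{O,\ol R}(J|c)\ge\ve^{\ell-d}m^{-m}$.

Let $c'\ne c$. If $c'\not\models J$, then its likelihood is $0$. Otherwise,
by~(\ref{eq:miss}), all denominators for $c'$ are at least $1$, and at least
$\ell-d+1$ entries of $J$ have weight $\ve$ under $c'$. Hence
\[
P^{O,\ol R}(J|c')\le\ve^{\ell-d+1}<\ve^{\ell-d}m^{-m}\le P^{O,\ol R}(J|c)
\enspace .
\]
This settles the ordered case. Summation over all orderings settles the
unordered one.
\end{proof}

\subsection{Upper Bounds for Sampling with Replacement} \label{subsec:upper}

With replacement, $L_M$ returns the consistent concept $c$ that maximizes
$\sum_{z\in M(c)}J(z)$. Now repetitions can mislead it. Suppose that
$M(c)=\{z_1,z_2\}$, that $M(c')=\{z_3,z_4\}$, and that both concepts are
consistent with $z_1,z_2,z_3$. Then $L_M$ returns $c$ on $z_1,z_2$, but it
prefers $c'$ on $z_1,z_2,z_3,z_3,z_3$. For finite $r$, the teacher can prevent
this by repeating its own examples.

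\begin{theorem} \label{th:upper}
Let $d=\NCTD(C)$. For each $r\in\NN\cup\{\infty\}$, the following holds:
\begin{enumerate}
\item $d\le\CFMAP_r(C)\le\CFMLE_r(C)\le r(d-1)+1$.
\item $\CFMAP_r(C)\le\RTD(C)$.
\item $\CFMLE_r(C)\le1+\log|C|$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first assertion, only the last inequality needs a proof, and we may
assume that $r<\infty$ or $d=1$. Let $T(c)$ contain one element of $M(c)$ once
and the other $d-1$ elements $r$ times each. Let $J$ be an $r$-sample that
contains $T(c)$ and is consistent with $c$ and with some $c'\ne c$. Then
$\sum_{z\in M(c)}J(z)\ge r(d-1)+1$, whereas $\sum_{z\in M(c')}J(z)\le r(d-1)$
by~(\ref{eq:miss}). Thus $T$ is an $r$-collusion-free teacher for $L_M$.

For the second assertion, we simulate preferences by priors, as
in~\cite{FHT2022}. Enumerate $C$ as $c_1,c_2,\ldots$ such that each $c_i$ is
consistent with a set $T(c_i)$ of at most $\RTD(C)$ examples with which no
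later concept is consistent. Let $P(\cdot|c)$ be uniform on $Z_c$, and let
$P(c_i)$ increase strictly with $i$. The learner then returns the last
consistent concept, so $T$ is $r$-collusion-free.

For the third assertion, let $X=\{x_1,\ldots,x_m\}$. Call $i$ \emph{exceptional
for $c$} if $c(x_i)$ differs from the majority label of $x_i$ (label $0$ in
case of a tie) among the concepts that agree with $c$ on $x_1,\ldots,x_{i-1}$.
Each exceptional index at least halves the number of these concepts, so $c$ has
at most $\log|C|$ exceptional indices. Let $T(c)$ consist of the examples
$(x_i,c(x_i))$ for which $i$ is exceptional or $i=m$. Choose
$\ve_{m-1},\ldots,\ve_1$, in this order, such that
$0<\ve_i<\frac12\prod_{i<l<m}\ve_l$. For $i<m$, set $\rho_i(c)=1-\ve_i$ if $i$
is exceptional for $c$ and $\rho_i(c)=\frac12$ otherwise. Set $\rho_m(c)=1$ and
\[
P((x_i,c(x_i))|c)=\rho_i(c)\prod_{l<i}(1-\rho_l(c)) \enspace .
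\]
These numbers sum up to $1$. Suppose that $c'\ne c$ is consistent with $T(c)$,
and let $i$ be the first index with $c(x_i)\ne c'(x_i)$. Then $i<m$, and $i$ is
exceptional for $c'$ but not for $c$. On $x_1,\ldots,x_{i-1}$, the two concepts
have the same likelihoods. For $j>i$ and $Q=\prod_{l<i}(1-\rho_l(c))$, we get
\[
P((x_j,c'(x_j))|c')\le Q\ve_i<\frac Q2\prod_{i<l<m}\ve_l\le P((x_j,c(x_j))|c)
\enspace .
\]
Hence $P(z|c)\ge P(z|c')$ for all $z\in Z_c\cap Z_{c'}$, with strict inequality
for the example $(x_m,c(x_m))\in T(c)$. It follows that $T$ is an
$r$-collusion-free teacher for the MLE-learner with these likelihoods.
\end{proof}

\begin{remark} \label{rem:vc}
In every mode, the collusion-free MAP-teaching dimension lies between $\NCTD$
and $\RTD$. For classes of VC-dimension $v$, the latter is
$O(v^2)$~\cite{HWLW2017} and the former can be
$\Omega(v^2)$~\cite{BCIM2026,HS2026}. The worst case is therefore
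$\Theta(v^2)$, whereas $v$ examples suffice without
collusion-freeness~\cite{ST2024}.
\end{remark}

\section{The Cost of Repeated Examples} \label{sec:repetitions}

The bound $r(d-1)+1$ was obtained with uniform priors, with only two positive
likelihood values, and with a teacher who merely repeats a clash-free set. Our
main result says that, in the worst case, no other choice of priors,
likelihoods and examples saves even one example.

\begin{theorem} \label{th:main}
For every $d\ge2$, there is a $\delta>0$ such that, for all sufficiently large
$n$, some class $C$ satisfies $|C|=n$, $\NCTD(C)=d$ and
\[
\CFMAP_r(C)\ \ge\ \min\{r(d-1)+1\,,\,\delta\log n\}\quad
\mbox{for all $r\in\NN\cup\{\infty\}$} \enspace .
\]
\end{theorem}

The proof is organized as follows. In Section~\ref{subsec:additive}, we pass to
a more general kind of learner. In Section~\ref{subsec:torus}, we construct a
class of size $5^d$ for which $r(d-1)$ examples are too few, provided that the
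teacher uses only the examples of a fixed clash-free mapping, with the same
multiplicities for all concepts. In Section~\ref{subsec:embedding}, we hide
many copies of this class in a large class, so that every teacher of small
order is of this special form on one of them. The pieces are combined in
Section~\ref{subsec:conclusion}.

\subsection{Additive Learners} \label{subsec:additive}

\begin{definition}[Additive Learner]
An \emph{additive learner} for $C$ is given by real numbers $g(c)$ and $f(c,z)$
for $c\in C$ and $z\in Z_c$. On a multiset $J$, it returns the unique maximizer
of $g(c)+\sum_zJ(z)f(c,z)$ among the concepts consistent with $J$, if there is
one. Its $r$-collusion-free teachers are defined as before.
\end{definition}

By Remark~\ref{rem:positive}, an $r$-collusion-free teacher for a MAP-learner
is also one for the additive learner with $g(c)=\log P(c)$ and
$f(c,z)=\log P(z|c)$. Additive learners need no normalization, so they can be
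restricted to a subdomain:

\begin{lemma}[Restriction] \label{lem:restriction}
Let $T$ be an $r$-collusion-free teacher for an additive learner for $C$. Let
$C'\seq C$ and $X'\seq X$. Suppose that the concepts in $C'$ are pairwise
distinct on $X'$, and that they all agree on each instance outside $X'$ that
occurs in some $T(c)$ with $c\in C'$. Let $T'(c)$ be the part of $T(c)$ over
$X'$. Then $T'$ is an $r$-collusion-free teacher for an additive learner for
the restriction of $C'$ to $X'$.
\end{lemma}

\begin{proof}
Let $J_0$ be the pointwise maximum, over $c\in C'$, of the parts of $T(c)$
outside $X'$. It is an $r$-sample with which all concepts in $C'$ are
consistent. Keep $f$, and replace $g(c)$ by $g(c)+\sum_zJ_0(z)f(c,z)$. For an
$r$-sample $J$ over $X'$, the new learner compares the concepts in $C'$ exactly
as the old one does on the $r$-sample $J+J_0$. If $J$ contains $T'(c)$, then
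$J+J_0$ contains $T(c)$.
\end{proof}

\subsection{The Torus Class} \label{subsec:torus}

We consider classes in which every concept owns $d$ instances. For a concept
$c$ over a domain $V\times[d]$, we write $c(v,\cdot)$ for the vector
$(c(v,1),\ldots,c(v,d))$. The all-ones vector is denoted by $\mathbf1$, and the
positive example $((v,h),1)$ by $z_{v,h}$.

\begin{definition}[Anchored Class]
A family $(c_v)_{v\in V}$ of concepts over $V\times[d]$ is a \emph{$d$-anchored
class on $V$} if $c_v(v,\cdot)=\mathbf1$ for all $v$, and no two distinct $u,v$
satisfy $c_u(v,\cdot)=c_v(u,\cdot)=\mathbf1$.
\end{definition}

The concepts of such a family are pairwise distinct, and
$c_v\mapsto\{z_{v,1},\ldots,z_{v,d}\}$ is clash-free. The classes induced by
tournaments in~\cite{S2023} provide examples with $d=1$.

Let now $d\ge2$ and $A=(\mathbb Z/5\mathbb Z)^d$, with unit vectors
$e_1,\ldots,e_d$. We view $A$ as a directed graph in which the \emph{arc
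$(a,i)$} leads from $a$ to $a+e_i$. For $i,j\in[d]$, we define a directed cycle
$\Gamma_{ij}$ that leaves $0$ in direction $e_i$ and returns to $0$ in
direction $e_j$. The cycle $\Gamma_{ii}$ is $0,e_i,2e_i,3e_i,4e_i,0$. For
$i\ne j$, and with $(p,q)$ standing for $pe_i+qe_j$, the cycle $\Gamma_{ij}$ is
\[
(0,0),\,(1,0),\,(2,0),\,(2,1),\,(3,1),\,(3,2),\,(4,2),\,(4,3),\,(0,3),\,
(0,4),\,(0,0) \enspace .
\]
Its non-zero vertices satisfy $p-q\in\{1,2\}$ modulo $5$. In the same
coordinates, those of $\Gamma_{ji}$ satisfy $p-q\in\{3,4\}$. Therefore
\begin{equation} \label{eq:disjoint}
\mbox{for $i\ne j$, the cycles $\Gamma_{ij}$ and $\Gamma_{ji}$ share only the
vertex $0$, and hence no arc.}
\end{equation}

\begin{definition}[Torus Class]
The \emph{torus class} $C^*=(c^*_a)_{a\in A}$ over $A\times[d]$ is given as
follows: $c^*_a(b,h)=1$ iff $a-b$ lies on some cycle $\Gamma_{ij}$ with
$j\ne h$.
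\end{definition}

\begin{lemma} \label{lem:anchored}
$C^*$ is $d$-anchored, and $c^*_{a+e_i}(a,\cdot)=\mathbf1$ for all $a\in A$ and
$i\in[d]$.
\end{lemma}

\begin{proof}
We have $c^*_a(b,\cdot)=\mathbf1$ iff $a-b$ lies on two cycles with different
second indices. This is the case for $0$, $e_i$ and $2e_i$. It is not the case
for $3e_i$ and $4e_i$, which lie only on cycles with second index $i$.
By~(\ref{eq:disjoint}), every other vertex lies on at most one cycle. Finally,
the set $\{e_i,2e_i:i\in[d]\}$ is disjoint from its negative.
\end{proof}

\begin{lemma} \label{lem:torus}
Let $r\in\NN$, and let $t_1,\ldots,t_d\in\{0,\ldots,r\}$ have sum at most
$r(d-1)$. For each $a\in A$, let $T(c^*_a)$ consist of $t_h$ copies of
$z_{a,h}$ for $h=1,\ldots,d$. Then $T$ is not an $r$-collusion-free teacher for
any additive learner for $C^*$.
\end{lemma}

\begin{proof}
Assume that it is, and write $g(a)$ and $f(a,z)$ for the parameters of $c^*_a$.
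Raising a multiplicity $t_h<r$ keeps $T$ $r$-collusion-free, so we may assume
that $\sum_ht_h=r(d-1)$. Then the numbers $\pi_h=1-t_h/r$ are non-negative and
sum up to $1$.

Fix an arc $(a,i)$. Let $Z_{a,i}$ be the set of positive examples that are
consistent with both $c^*_a$ and $c^*_{a+e_i}$. By Lemma~\ref{lem:anchored}, it
includes $z_{a,1},\ldots,z_{a,d}$. Since $T$ is $r$-collusion-free,
\begin{equation} \label{eq:arc}
g(a)-g(a+e_i)+\sum_{z\in Z_{a,i}}J(z)\bigl(f(a,z)-f(a+e_i,z)\bigr)>0
\end{equation}
holds for every integer vector $J\in[0,r]^{Z_{a,i}}$ with $J(z_{a,h})\ge t_h$
for all $h$. These constraints describe a box with integer corners. By
convexity, (\ref{eq:arc}) holds for every real vector in this box.

We will choose one vector for each arc such that the
inequalities~(\ref{eq:arc}) cancel. For $z=z_{b,h}$, we send $r\pi_k\pi_j$
units of flow around the translated cycle $b+\Gamma_{kj}$, for every pair
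$k,j\in[d]$ with $j\ne h$. Let $F_z(a,i)$ be the total flow on the arc
$(a,i)$.
\begin{description}
\item[Claim:]
(a) If $F_z(a,i)>0$, then $z\in Z_{a,i}$. (b) $F_z(a,i)\le r\pi_i$. (c) If
$z=z_{a,h}$, then $F_z(a,i)\ge t_h\pi_i$.
\item[Proof of the Claim:]
Part (a) is the definition of $C^*$. An arc in direction $e_i$ can lie only on
cycles of the form $b+\Gamma_{ij}$ or $b+\Gamma_{ji}$. By~(\ref{eq:disjoint}),
it lies on at most one such cycle for each $j$. Thus
$F_z(a,i)\le\sum_jr\pi_i\pi_j=r\pi_i$, which is (b). The arc $(a,i)$ is the
first arc of $a+\Gamma_{ij}$ for every $j$. For $z=z_{a,h}$, this gives
$F_z(a,i)\ge\sum_{j\ne h}r\pi_i\pi_j=r(1-\pi_h)\pi_i=t_h\pi_i$, which is (c).
\end{description}
If $\pi_i>0$, then the claim allows us to insert $J(z)=F_z(a,i)/\pi_i$
into~(\ref{eq:arc}). We multiply by $\pi_i$ and sum over all these arcs. The
arcs with $\pi_i=0$ carry no flow and may be included in the sum. We obtain
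\[
\sum_i\pi_i\sum_a\bigl(g(a)-g(a+e_i)\bigr)
+\sum_z\ \sum_{(a,i):\,z\in Z_{a,i}}F_z(a,i)\bigl(f(a,z)-f(a+e_i,z)\bigr)>0
\enspace .
\]
The first double sum is $0$ because $a\mapsto a+e_i$ permutes $A$. The second
one is $0$ because each $F_z$ is a weighted sum of directed cycles, and the
differences of $f(\cdot,z)$ telescope along each of them. This is a
contradiction.
\end{proof}

\subsection{Hiding an Anchored Class in a Random One} \label{subsec:embedding}

A teacher for $C^*$ can escape Lemma~\ref{lem:torus} by using instances that
are owned by other concepts. We now construct a class in which this does not
help. In the following definition, $U(v)$ will be the set of these foreign
instances, and $t(v)$ will record the multiplicities of the concept's own
examples.

\begin{definition}[Annotation and Clean Copy] \label{def:clean}
Let $(c_v)_{v\in V}$ be $d$-anchored. A \emph{$k$-annotation} consists of a set
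$V'\seq V$ with $|V'|\ge|V|/2$ and, for each $v\in V'$, a set
$U(v)\seq(V\sm\{v\})\times[d]$ of size at most $k$ and a \emph{color}
$t(v)\in\{0,\ldots,k\}^d$. A \emph{clean copy} of $C^*$ is an injection
$\phi:A\ra V'$ with the following properties:
\begin{enumerate}
\item $c_{\phi(a)}(\phi(b),\cdot)=c^*_a(b,\cdot)$ for all $a,b\in A$.
\item All elements of $\phi(A)$ have the same color.
\item The set $\bigcup_{a}U(\phi(a))$ is disjoint from $\phi(A)\times[d]$, and
all concepts $c_{\phi(a)}$ agree on it.
\end{enumerate}
\end{definition}

\begin{lemma} \label{lem:embedding}
For every $d\ge2$, there is a $\delta>0$ with the following property. For all
sufficiently large $n$, there is a $d$-anchored class on $[n]$ for which every
$\lfloor\delta\log n\rfloor$-annotation admits a clean copy of $C^*$.
\end{lemma}

The class will be random. The difficulty is that the annotation is chosen with
full knowledge of the class. We overcome it with two facts, whose proofs are
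deferred to the appendix. Fact~1 deals with annotations that look at only one
concept at a time, and Fact~2 reduces the general case to this one.

Let $X'$ be a finite set and $\Omega=\{0,1\}^{X'}$. Let $\Sigma$ consist of a
symbol $\bot$ and all pairs $(U,t)$ with $U\seq X'$, $|U|\le k$ and
$t\in\{0,\ldots,k\}^d$. Two elements $(\omega,\sigma)$ and $(\omega',\sigma')$
of $\Omega\times\Sigma$ are \emph{linked} if $\sigma=(U,t)$ and
$\sigma'=(U',t)$ have the same color and $\omega,\omega'$ agree on $U\cup U'$.
A tuple is \emph{linked} if any two of its entries are. A distribution $\nu$ on
$\Omega\times\Sigma$ is \emph{balanced} if its marginal on $\Omega$ is uniform.

\begin{description}
\item[Fact 1:]
For all $d,s\ge2$, there is a $\gamma\in\NN$ such that the following holds for
every $k\in\NN$, every $X'$ and every balanced $\nu$. A tuple of $s$
independent draws from $\nu$ is linked with probability at least
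$2^{-\gamma sk}\left(\nu(\sigma\ne\bot)-\frac14\right)$.
\item[Fact 2:]
Let $s,\ell\in\NN$, $w=2s\ell^2$ and $\lambda=\ln|\Sigma|$. Let
$Y_i=(\omega_i,\sigma_i)$, $i\in[w]$, be exchangeable random elements of
$\Omega\times\Sigma$ such that $\omega_1,\ldots,\omega_w$ are independent and
uniform. Then the distribution of $(Y_1,\ldots,Y_s)$ has total variation
distance at most $\sqrt{2s\lambda/\ell}$ from a mixture of product
distributions $\nu^{\otimes s}$ with balanced $\nu$.
\end{description}

\begin{proof}[Proof of Lemma~\ref{lem:embedding}]
Set $s=5^d$ and identify $A$ with $[s]$. Take $\gamma$ from Fact~1 and set
\[
\delta=\frac1{7\gamma s}\ ,\quad k=\lfloor\delta\log n\rfloor\ ,\quad
\ell=\lceil n^{1/3}\rceil\ ,\quad w=2s\ell^2 \enspace .
\]
Then $2^{-\gamma sk}\ge n^{-1/7}$. Asymptotic notation refers to $n\ra\infty$
with $d$ fixed. Mutual information, denoted by $I$, is measured with natural
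logarithms.

\paragraph{Stage 1: the random class.}
Set $D=2^d\ge4$. Define a symmetric distribution $\mu$ on
$\{0,1\}^d\times\{0,1\}^d$ by setting, for all $p,q\ne\mathbf1$,
\[
\mu(\mathbf1,\mathbf1)=0\ ,\quad
\mu(\mathbf1,p)=\mu(p,\mathbf1)=\frac1{D(D-1)}\ ,\quad
\mu(p,q)=\frac{D-2}{D(D-1)^2} \enspace .
\]
Both marginals of $\mu$ are uniform, and only $(\mathbf1,\mathbf1)$ has
probability $0$. Set $c_v(v,\cdot)=\mathbf1$ and, independently for all $u<v$
in $[n]$, draw $(c_u(v,\cdot),c_v(u,\cdot))$ from $\mu$. The result is always
$d$-anchored. Assume for contradiction that every $d$-anchored class on $[n]$
has a $k$-annotation without a clean copy, and fix one such annotation for each
class.

\paragraph{Stage 2: a random subfamily.}
Independently of the class, draw a uniformly random sequence $v_1,\ldots,v_w$
of distinct elements of $[n]$. Set $W=\{v_1,\ldots,v_w\}$ and
$X'=([n]\sm W)\times[d]$. Let $Y_i=(\omega_i,\sigma_i)$, where $\omega_i$ is
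the restriction of $c_{v_i}$ to $X'$ and
\[
\sigma_i=\left\{\begin{array}{ll}
(U(v_i),t(v_i))&\mbox{if $v_i\in V'$ and $U(v_i)\seq X'$}\\
\bot&\mbox{otherwise}
\end{array}\right. \enspace .
\]
Given the class and $v_1\in V'$, each of the at most $k$ owners of instances in
$U(v_1)$ lies in $W$ with probability $(w-1)/(n-1)\le w/n$. Hence
$\Pr[\sigma_1\ne\bot]\ge\frac12-kw/n$. We fix a value of the set $W$ for which
this inequality holds conditionally, and we condition on it from now on. The
class still has its original distribution, and $v_1,\ldots,v_w$ is an
independent uniform ordering of $W$.

For $i\ne j$, set $B_{ij}=(c_{v_i}(v_j,\cdot),c_{v_j}(v_i,\cdot))$. The
$\omega_i$ are uniform, the $B_{ij}$ with $i<j$ have distribution $\mu$, and
all these variables are independent because they stem from different pairs
$\{u,v\}$. Moreover, the joint distribution of $Y=(Y_i)_i$ and
$B=(B_{ij})_{i\ne j}$ is invariant under permutations of $[w]$.

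Let $E_1$ be the event that $(Y_1,\ldots,Y_s)$ is linked. Let $E_2$ be the
event that $B_{ij}=(c^*_i(j,\cdot),c^*_j(i,\cdot))$ for all $i<j\le s$. If both
events occur, then $i\mapsto v_i$ is a clean copy. It remains to show that
$\Pr[E_1\wedge E_2]>0$.

\paragraph{Stage 3: the two events separately.}
Since $|\Sigma|\le1+(dn+1)^k(k+1)^d$, we have $\lambda=O(\log^2n)$. The
distance in Fact~2 is therefore at most some $\eta=O(n^{-1/6}\log n)$. Under
the mixture from Fact~2, the average of $\nu(\sigma\ne\bot)$ is at least
$\frac12-kw/n-\eta=\frac12-o(1)$. Fact~1 now yields, for large $n$,
\[
\Pr[E_1]\ \ge\ 2^{-\gamma sk}\left(\frac14-o(1)\right)-\eta\ \ge\
\frac15\,n^{-1/7} \enspace .
\]
Since $C^*$ is $d$-anchored, $p_0:=\Pr[E_2]$ is a positive constant that
depends on $d$ only.

\paragraph{Stage 4: the two events are almost independent.}
For an $s$-subset $S$ of $[w]$, let $B_S$ be the family of all $B_{ij}$ with
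$i,j\in S$. Let $\mathcal S$ be a maximal family of $s$-subsets of $[w]$ any
two of which share at most one element. One $s$-subset meets at most
$\binom s2\binom{w-2}{s-2}$ $s$-subsets in two or more elements. Hence
\[
|\mathcal S|\ \ge\ \frac{\binom ws}{\binom s2\binom{w-2}{s-2}}\ =\
\frac{\binom w2}{\binom s2^2}\ \ge\ \frac{w^2}{s^4} \enspace .
\]
The variables $B_S$ with $S\in\mathcal S$ are independent and, by symmetry,
$I(B_S;Y)$ does not depend on $S$. Since $B$ is independent of
$(\omega_1,\ldots,\omega_w)$, we get
\[
|\mathcal S|\cdot I(B_{[s]};Y)\ \le\ I(B;Y)\ =\
I(B;\sigma_1,\ldots,\sigma_w\mid\omega_1,\ldots,\omega_w)\ \le\ w\lambda
\enspace .
\]
Thus $I(B_{[s]};Y)\le s^4\lambda/w$. By Pinsker's inequality,
\[
\Pr[E_1\wedge E_2]\ \ge\ \Pr[E_1]\Pr[E_2]-\sqrt{s^4\lambda/w}\ \ge\
\frac{p_0}5\,n^{-1/7}-O(n^{-1/3}\log n) \enspace .
\]
This is positive for large $n$, which gives the contradiction.
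\end{proof}

\subsection{The Worst Case} \label{subsec:conclusion}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\delta$ and $C=(c_v)_{v\in[n]}$ be as in Lemma~\ref{lem:embedding}, with
$n$ so large that $k=\lfloor\delta\log n\rfloor\ge d$. We prove a stronger
statement.
\begin{description}
\item[Claim:]
If $T$ is an $r$-collusion-free teacher for an additive learner for $C$, then
$|T(c)|\ge\min\{r(d-1)+1,\delta\log n\}$ for more than half of all $c\in C$.
\item[Proof of the Claim:]
Otherwise the set $V'=\{v:|T(c_v)|\le\min\{r(d-1),k\}\}$ has size at least
$n/2$. For $v\in V'$, let $U(v)$ be the set of instances outside
$\{v\}\times[d]$ that occur in $T(c_v)$, and let $t(v)$ list the multiplicities
of $z_{v,1},\ldots,z_{v,d}$ in $T(c_v)$. This is a $k$-annotation. Let $\phi$
be a clean copy, and let $(t_1,\ldots,t_d)$ be its color. By
Definition~\ref{def:clean}, we may apply Lemma~\ref{lem:restriction} to the
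concepts $c_{\phi(a)}$ and the subdomain $\phi(A)\times[d]$. We obtain an
$r$-collusion-free teacher for an additive learner for $C^*$ that presents
exactly $t_h$ copies of each $z_{a,h}$, and nothing else, for $c^*_a$. If $r$
is finite, then this contradicts Lemma~\ref{lem:torus} because
$\sum_ht_h\le r(d-1)$. If $r=\infty$, then the same teacher is
$k$-collusion-free and $\sum_ht_h\le k\le k(d-1)$, which again contradicts
Lemma~\ref{lem:torus}.
\end{description}
The claim implies the lower bound on $\CFMAP_r(C)$. Since $C$ is $d$-anchored,
we have $\NCTD(C)\le d$. Conversely, Theorem~\ref{th:upper} and the claim, both
with $r=1$, give $\NCTD(C)=\CFMAP_1(C)\ge d$.
\end{proof}

\noindent
Theorems~\ref{th:upper} and~\ref{th:main} determine the worst case exactly:

\begin{corollary} \label{cor:exact}
For all $d\in\NN$ and $r\in\NN\cup\{\infty\}$, we have
\[
\sup_{C:\,\NCTD(C)=d}\CFMAP_r(C)\ =\ \sup_{C:\,\NCTD(C)=d}\CFMLE_r(C)\ =\
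r(d-1)+1 \enspace .
\]
\end{corollary}

The constant $\delta$ in Theorem~\ref{th:main} depends on $d$. This dependence
can be removed at the price of a constant factor. We use the averaging argument
by which~\cite{KSZ2019} prove the additivity of the average no-clash teaching
dimension.

\begin{corollary} \label{cor:uniform}
Let $d\in\NN$, $r\in\NN\cup\{\infty\}$ and $n\ge2$. Among the classes with
$\NCTD(C)\le d$ and $|C|\le n$, the largest values of $\CFMAP_r(C)$ and of
$\CFMLE_r(C)$ are both $\Theta(\min\{r(d-1)+1,\log n\})$, where the hidden
constants are absolute.
\end{corollary}

\begin{proof}
The upper bound is in Theorem~\ref{th:upper}. For the lower bound, let $\delta$
be the constant from Theorem~\ref{th:main} for no-clash teaching dimension $2$,
and let $b_0\in\NN$ be such that its proof applies to all sizes $2^b$ with
$b\ge b_0$. If $d=1$ or $\log n<b_0$, then the trivial lower bound $1$
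suffices. Otherwise set
\[
b=\min\{\max\{r,b_0\},\lfloor\log n\rfloor\}\ge b_0\quad\mbox{and}\quad
q=\min\{\lfloor d/2\rfloor,\lfloor(\log n)/b\rfloor\}\ge1 \enspace .
\]
Let $C_0$ be the $2$-anchored class of size $2^b$ from that proof. Let $C$ be
the product of $q$ copies of $C_0$ over disjoint domains $X_1,\ldots,X_q$. Then
$|C|\le n$. Taking unions of clash-free sets shows that $\NCTD(C)\le2q\le d$.

Let $T$ be an $r$-collusion-free teacher for a MAP-learner for $C$. Fix
$i\in[q]$ and all components of a concept except for the $i$-th one.
Lemma~\ref{lem:restriction} applies to the resulting subclass and to $X_i$. By
the claim in the preceding proof, the average size of the part of $T(c)$ over
$X_i$ is at least $\frac12\min\{r+1,\delta b\}$ on this subclass. This is
$\Omega(b)$ because $b\le rb_0$. Averaging over the fixed components and
summing over $i$, we see that $T$ has order $\Omega(qb)$. Finally,
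$qb\ge\min\{db/3,(\log n)/2\}$ and $b\ge\min\{r,(\log n)/2\}$, so that
$qb\ge\frac13\min\{rd,\log n\}$.
\end{proof}

\section{The Cost of Uniform Priors} \label{sec:priors}

By Corollaries~\ref{cor:exact} and~\ref{cor:uniform}, MAP- and MLE-learners
have the same worst case. We now show that they can be far apart on an
individual class. Here the reason is the normalization $\sum_zP(z|c)=1$, which
played no role in Section~\ref{sec:repetitions}. Our starting point is the
following result.

\begin{theorem}[{\cite[Theorem~3.7 and its proof]{S2023}}] \label{th:simon}
For all sufficiently large $n$, there is a class $H$ of size $n$ over a domain
of size $n$ such that $\NCTD(H)=1$ and
$\RTD(H)\ge\lfloor\log n-2\log\log(2n)\rfloor-4$.
\end{theorem}

Given a teacher $T$, we write $c\ra c'$ if $c'\ne c$ and $c'\models T(c)$.

\begin{lemma} \label{lem:dominance}
Let $T$ be an $\infty$-collusion-free teacher for an MLE-learner, and let
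$c\ra c'$. Then $P(z|c)\ge P(z|c')$ for all $z\in Z_c\cap Z_{c'}$, and the
inequality is strict for some $z$ in $T(c)$.
\end{lemma}

\begin{proof}
All likelihoods involved are positive by Remark~\ref{rem:positive}. If
$P(z|c)<P(z|c')$ for some $z\in Z_c\cap Z_{c'}$, then adding sufficiently many
copies of $z$ to $T(c)$ makes the learner prefer $c'$. If equality held for all
$z$ in $T(c)$, then $c$ and $c'$ would be tied on input $T(c)$.
\end{proof}

\begin{theorem} \label{th:priors}
There are arbitrarily large classes $C$ such that
\[
\CFMAP_\infty(C)=2\quad\mbox{and}\quad
\CFMLE_\infty(C)\ge\left(\frac13-o(1)\right)\log|C| \enspace .
\]
\end{theorem}

\begin{proof}
Let $H=\{h_1,\ldots,h_n\}$ be the class from Theorem~\ref{th:simon}, and let
$X_0$ be its domain. Set $q=n\lceil\log n\rceil$. For each $x\in X_0$, we add
$q$ disjoint \emph{blocks over $x$} to the domain. Each block consists of $n+1$
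new instances, which are numbered $0,\ldots,n$. The class $C$ has two kinds of
concepts:
\begin{itemize}
\item
The \emph{base concept} $c_i$ equals $h_i$ on $X_0$, and it has the constant
value $h_i(x)$ on every block over $x$.
\item
For each block $B$ and each $b\in\{0,1\}$, the \emph{twin} $c_{i,B}^b$ of $c_i$
equals $c_i$ outside $B$. In $B$, it assigns label $b$ to the instances
$0,\ldots,i-1$ and label $1-b$ to the instances $i,\ldots,n$.
\end{itemize}
Thus $|C|=n+2n^2q$ and $\log|C|=(3+o(1))\log n$.

\begin{description}
\item[Claim 1:] $\CFMAP_\infty(C)\le2$.
\item[Proof of Claim 1:]
Let $h_i\mapsto\{z_i\}$ be clash-free on $H$. For $c_i$ and all its twins, let
the likelihoods be proportional to $2$ on $z_i$ and to $1$ on the other
consistent examples. The normalizing factor is the same for all concepts. Let
the priors be proportional to $2$ on the base concepts and to $1$ on the twins.

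The twin $c_{i,B}^b$ is the only concept consistent with its two examples at
the instances $i-1$ and $i$ of $B$, and it is taught by these. The concept
$c_i$ is taught by $z_i$. Indeed, let $J$ contain $z_i$ and be consistent with
$c_i$. A consistent twin of $c_i$ has the same likelihood as $c_i$ and a
smaller prior. If $c_j$ or one of its twins is consistent with $J$ for some
$j\ne i$, then $z_j$ does not occur in $J$, by clash-freeness. Such a concept
has a smaller likelihood than $c_i$, and its prior is not larger.

\item[Claim 2:] $\CFMLE_\infty(C)\ge\RTD(H)$.
\item[Proof of Claim 2:]
Assume that $T$ is an $\infty$-collusion-free teacher of order $k<\RTD(H)$ for
an MLE-learner. The relation $\ra$ has a directed cycle $K$ among the base
concepts. For otherwise, every non-empty set of base concepts would have a
member $c$ that is the only one consistent with $T(c)$. On base concepts, each
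instance behaves like an instance from $X_0$, so this would imply
$\RTD(H)\le k$.

Choose $x\in X_0$ on which the concepts of $K$ do not all agree. Since
$nk<n\log n\le q$, some block $B$ over $x$ is not used in any $T(c_i)$. For
$c\in C$, let $P(B|c)$ be the total likelihood that $c$ assigns to examples
over $B$. Consider an arc $c\ra c'$ of $K$.

If $c(x)=c'(x)$, then $c$ and $c'$ agree on $B$, and
Lemma~\ref{lem:dominance} gives $P(B|c)\ge P(B|c')$.

If $c(x)\ne c'(x)$, let $c^0$ and $c^1$ be the two twins of $c'$ for the block
$B$. Since $T(c)$ and $T(c')$ avoid $B$, we have $c\ra c^b$ and $c'\ra c^b$ for
$b=0,1$. Applying Lemma~\ref{lem:dominance} to $c'\ra c^b$ and summing over the
instances outside $B$, we get $1-P(B|c')>1-P(B|c^b)$. Furthermore, each example
over $B$ is consistent with exactly one of $c,c'$ and with exactly one of
$c^0,c^1$. Applying Lemma~\ref{lem:dominance} to each of these examples, we
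conclude that
\[
P(B|c)+P(B|c')\ \ge\ P(B|c^0)+P(B|c^1)\ >\ 2P(B|c') \enspace ,
\]
that is, $P(B|c)>P(B|c')$.

Hence $P(B|\cdot)$ never increases along $K$ and, by the choice of $x$, it
decreases strictly at least once. This is impossible on a cycle.
\end{description}
Claim~2 and Theorem~\ref{th:simon} give the asserted lower bound. Finally,
$\CFMAP_\infty(C)=1$ would imply $\NCTD(C)=1$ and thus $\CFMLE_\infty(C)=1$, by
Theorem~\ref{th:upper}. Hence Claim~1 holds with equality for large $n$.
\end{proof}

\paragraph{Open Problems and Future Work.}
The classes in Theorem~\ref{th:main} are obtained by the probabilistic method,
and the constant $\delta$ is very small. Are there explicit classes with
$\NCTD(C)=2$ and $\CFMAP_\infty(C)=\Omega(\log|C|)$? Can the lower bound be
raised to $(1-o(1))\log|C|$? Is $\CFMLE_\infty(C)$ bounded by a function of the
VC-dimension of $C$?

\appendix

\section{Proof of Facts 1 and 2}

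The bound in Fact~1 does not depend on $|X'|$, which is essential for its
application. We achieve this by drawing the vectors $\omega$ from a random
subspace of dimension $O(k)$. There we combine the polynomial method with the
rank bound for fooling sets from~\cite{DHS1996}.

\begin{proof}[Proof of Fact 1]
Choose $\gamma\in\NN$ such that $2^{\gamma-d-2}\ge(6\gamma s)^{2s}$. Let $\FF$
be the field with $N=2^{\gamma k}$ elements, and identify $\FF^s$, as a vector
space over $\FF_2$, with $\FF_2^{\gamma sk}$. For $u\in\FF$, set
$\psi(u)=(1,u,\ldots,u^{s-1})$. By Vandermonde's determinant, any $s$ of these
vectors are linearly independent over $\FF$, and hence over $\FF_2$. Let
$\Lambda:\FF_2^{\gamma sk}\ra\FF_2^{X'}$ be a uniformly random linear map and
set $\omega_u=\Lambda\psi(u)$. Given $\Lambda$, draw the $\sigma_u$
independently from $\nu(\cdot|\omega_u)$. Then any $s$ of the pairs
$Y_u=(\omega_u,\sigma_u)$ are independent with distribution $\nu$.

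We claim that, whenever $\sigma_u\ne\bot$ for at least $N/4$ elements $u$, some
$s$ of the $Y_u$ form a linked tuple. There are $(k+1)^d\le2^{dk}$ colors.
Hence there are a color $t$ and a set $F\seq\FF$ with
\[
|F|\ \ge\ 2^{(\gamma-d-2)k}\ \ge\ (6\gamma s)^{2sk}
\]
such that $\sigma_u$ has the form $(U_u,t)$ for all $u\in F$. For $u\in F$,
consider the polynomial
\[
p_u(y)=\prod_{x\in U_u}\bigl(1+\omega_u(x)+(\Lambda y)(x)\bigr)\ ,\qquad
y\in\FF_2^{\gamma sk} \enspace .
\]
It has degree at most $k$, and $p_u(\psi(v))=1$ iff $\omega_v$ agrees with
$\omega_u$ on $U_u$. The matrix $M=(p_u(\psi(v)))_{u,v\in F}$ therefore has
rank at most $\sum_{i\le k}\binom{\gamma sk}i\le(3\gamma s)^k$ over $\FF_2$.
The entrywise product of $M$ and its transpose has rank at most
$K:=(3\gamma s)^{2k}$. Its diagonal entries are $1$, and its entry $(u,v)$ is
$1$ iff $Y_u$ and $Y_v$ are linked. An independent set in the graph of linked
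pairs on $F$ thus induces an identity submatrix, so it has size at most $K$.
By~\cite{ES1935}, a graph with at least $\binom{K+s-1}{s-1}$ vertices has an
independent set of size $K+1$ or a clique of size $s$. Since
$\binom{K+s-1}{s-1}\le(K+1)^s\le(6\gamma s)^{2sk}\le|F|$, the claim follows.

The fraction of elements $u$ with $\sigma_u\ne\bot$ has expectation
$\nu(\sigma\ne\bot)$. It is therefore at least $\frac14$ with probability at
least $\nu(\sigma\ne\bot)-\frac14$. A union bound over the at most
$N^s=2^{\gamma sk}$ subsets of $\FF$ of size $s$ completes the proof.
\end{proof}

Fact~2 is a finite de~Finetti theorem whose error does not depend on
$|\Omega|$. The proof adapts the conditioning technique
of~\cite{RT2012,BH2013}. Its role in our argument is similar to that of the
subsampling theorem for free games in~\cite{AIM2014}.

\begin{proof}[Proof of Fact 2]
Let $H$ denote entropy. Set $G_j=(Y_1,\ldots,Y_j)$, $h_j=H(Y_{j+1}|G_j)$ and
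$I_j=I(\omega_{j+1};G_j)$. By exchangeability and the independence of the
$\omega_i$,
\[
(w-j)I_j\ \le\ I(\omega_{j+1},\ldots,\omega_w;G_j)\ \le\
H(\sigma_1,\ldots,\sigma_j)\ \le\ j\lambda \enspace .
\]
For $j\le s\ell$, we have $w-j\ge s\ell^2$ and therefore $I_j\le\lambda/\ell$.
By exchangeability, the sequence $h_0,h_1,\ldots$ is non-increasing. Moreover,
$h_0\le\ln|\Omega|+\lambda$ and
$h_{s\ell}\ge\ln|\Omega|-I_{s\ell}\ge\ln|\Omega|-\lambda$. Hence some
$j\in\{0,s,\ldots,(\ell-1)s\}$ satisfies $h_j-h_{j+s}\le2\lambda/\ell$. We fix
this $j$.

For each value $G$ of $G_j$, define the balanced distribution
\[
\nu_G(\omega,\sigma)=\frac1{|\Omega|}\cdot
\Pr[\sigma_{j+1}=\sigma\mid\omega_{j+1}=\omega,\,G_j=G] \enspace ,
\]
where the conditional distribution is chosen arbitrarily if the condition has
probability $0$. Let $Q_G$ be the distribution of $(Y_{j+1},\ldots,Y_{j+s})$
given $G_j=G$. Its $s$ marginals coincide. The Kullback-Leibler divergence of
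$Q_G$ from $\nu_G^{\otimes s}$, averaged over $G$, therefore equals
\begin{eqnarray*}
\lefteqn{s\bigl(\ln|\Omega|+H(\sigma_{j+1}|\omega_{j+1},G_j)\bigr)
-H(Y_{j+1},\ldots,Y_{j+s}|G_j)}\\
&=&s(I_j+h_j)-(h_j+\cdots+h_{j+s-1})\ \le\ sI_j+s(h_j-h_{j+s})\ \le\
\frac{3s\lambda}\ell \enspace .
\end{eqnarray*}
By the inequalities of Pinsker and Jensen, the distribution of
$(Y_{j+1},\ldots,Y_{j+s})$ has total variation distance at most
$\sqrt{3s\lambda/(2\ell)}$ from the mixture of the $\nu_G^{\otimes s}$. By
exchangeability, it is also the distribution of $(Y_1,\ldots,Y_s)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AIM2014}
S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz.
AM with multiple Merlins. In \emph{Proceedings of CCC}, 2014.

\bibitem{BCIM2026}
F.~Benevides, A.~da~Cunha, A.~Ibiapina, and R.~F.~Moura.
Quadratic lower bounds for recursive teaching, no-clash teaching and stable
sample compression. arXiv:2612.21318, 2026.

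\bibitem{BH2013}
F.~G.~S.~L.~Brand\~ao and A.~W.~Harrow.
Quantum de Finetti theorems under local measurements with applications.
In \emph{Proceedings of STOC}, 2013.

\bibitem{DHS1996}
M.~Dietzfelbinger, J.~Hromkovi\v{c}, and G.~Schnitger.
A comparison of two lower-bound methods for communication complexity.
\emph{Theoretical Computer Science}, 168:39--51, 1996.

\bibitem{DFSZ2014}
T.~Doliwa, G.~Fan, H.~U.~Simon, and S.~Zilles.
Recursive teaching dimension, VC-dimension and sample compression.
\emph{Journal of Machine Learning Research}, 15:3107--3131, 2014.

\bibitem{ES1935}
P.~Erd\H{o}s and G.~Szekeres.
A combinatorial problem in geometry.
\emph{Compositio Mathematica}, 2:463--470, 1935.

\bibitem{FHT2022}
C.~Ferri, J.~Hern\'andez-Orallo, and J.~A.~Telle.
Non-cheating teaching revisited: A new probabilistic machine teaching model.
In \emph{Proceedings of IJCAI}, pages 2973--2979, 2022.

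\bibitem{GRSZ2017}
Z.~Gao, C.~Ries, H.~U.~Simon, and S.~Zilles.
Preference-based teaching.
\emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem{GK1995}
S.~A.~Goldman and M.~J.~Kearns.
On the complexity of teaching.
\emph{Journal of Computer and System Sciences}, 50(1):20--31, 1995.

\bibitem{GM1996}
S.~A.~Goldman and H.~D.~Mathias.
Teaching a smarter learner.
\emph{Journal of Computer and System Sciences}, 52(2):255--267, 1996.

\bibitem{HS2026}
S.~Hanneke and A.~Shaeiri.
Refuting the RTD, NCTD, and stable sample compression conjectures.
arXiv:2612.23478, 2026.

\bibitem{HWLW2017}
L.~Hu, R.~Wu, T.~Li, and L.~Wang.
Quadratic upper bound for recursive teaching dimension of finite VC classes.
In \emph{Proceedings of COLT}, pages 1147--1156, 2017.

\bibitem{KSZ2019}
D.~Kirkpatrick, H.~U.~Simon, and S.~Zilles.
Optimal collusion-free teaching.
In \emph{Proceedings of ALT}, pages 506--528, 2019.
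Extended version: arXiv:1903.04012.

\bibitem{RT2012}
P.~Raghavendra and N.~Tan.
Approximating CSPs with global cardinality constraints using SDP hierarchies.
In \emph{Proceedings of SODA}, 2012.

\bibitem{S2023}
H.~U.~Simon.
Tournaments, Johnson graphs, and NC-teaching.
In \emph{Proceedings of ALT}, 2023. Numbering as in arXiv:2205.02792.

\bibitem{ST2024}
H.~U.~Simon and J.~A.~Telle.
MAP- and MLE-based teaching.
\emph{Journal of Machine Learning Research}, 25(96):1--34, 2024.
arXiv:2307.05252.

\bibitem{ZLHZ2011}
S.~Zilles, S.~Lange, R.~Holte, and M.~Zinkevich.
Models of cooperative teaching and learning.
\emph{Journal of Machine Learning Research}, 12:349--384, 2011.

\end{thebibliography}

\end{document}
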